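\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{tho}{Theorem}[section]
\newtheorem{lemm}[tho]{Lemma}
\newtheorem{coro}[tho]{Corollary}
\theoremstyle{definition}
\newtheorem{de}{Definition}[section]
\newtheorem{ex}{Example}[section]

\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Sat}{\mathrm{Sat}}
\newcommand{\Prov}{\mathrm{Prov}}
\newcommand{\Ans}{\mathrm{Ans}}
\newcommand{\Cg}{\mathrm{Cg}}
\newcommand{\sw}{\mathit{sw}}
\newcommand{\poly}{\mathrm{poly}}

\title{Complexity Dichotomies for Constraint Logic Programming\\
with Guarded Hereditary Harrop Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The scheme $HH(\mathcal C)$ of Leach, Nieva and Rodr\'{\i}guez-Artalejo adds
universal quantifiers and implications to the goals of constraint logic
programming. Its authors asked for tractable fragments. We study the fragment
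in which constraint implications occur as non-vacuous guards of universal
quantifiers, nested to any depth, and local clauses have no free variables.
The constraint domain is a fixed structure with a finite signature and at least
two elements. The dividing line is rectangularity of the definable relations.
If it fails, constraint satisfiability is PSPACE-hard and provability is
2EXPTIME-hard. If it holds, the universal quantifiers in constraints can be
replaced by existential ones together with unary conditions. Satisfiability is
then in P for every $\omega$-categorical domain, and it is also in P for
Herbrand equations and for linear equations. Over finite domains and reducts of
finitely bounded homogeneous structures, the two problems are either in P and
EXPTIME-complete, or PSPACE-complete and 2EXPTIME-complete. For guards that
mention only the quantified variables, over finite domains with all constants,
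we prove the same dichotomy with few subpowers as the dividing line. Over these
domains, this also determines the cost of asking an ordinary constraint logic
program for one computed answer instead of a disjunction of answers.

\medskip
\noindent{\bf keywords:} constraint systems, hereditary Harrop formulas,
quantified constraints, complexity dichotomies.
\end{abstract}

\section{Introduction}\label{Intro}

Constraint Logic Programming ($CLP$) interprets Horn clauses over a constraint
domain \cite{JL}. Hereditary Harrop formulas ($HH$) extend Horn clauses by
allowing implications and universal quantifiers in goals \cite{MNPS}. Leach,
Nieva and Rodr\'{\i}guez-Artalejo \cite{LNR} combined the two into a scheme
$HH(\mathcal C)$, with a calculus $\mathcal{UC}$ and a sound and complete goal
solving procedure. In their completeness theorem a single computed answer
covers each correct answer. In Maher's theorem for $CLP$ \cite{Mah}, which uses
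a more liberal notion of correct answer, a disjunction of computed answers is
needed.

The combination has two costs. First, the solver receives constraints with
implications and arbitrary quantifier prefixes, and over the Herbrand universe
the full first-order theory is not elementary \cite{Vor}. Second, a proof of
$\forall x\,G$ must use the same clauses for all values of $x$, so that proof
search deals with relations and not with individual tuples. The paper
\cite{LNR} ends by asking for tractable fragments other than $CLP$ and $HH$
themselves. Later work gave the scheme declarative semantics \cite{GN} and
applied it to databases \cite{NSS}, but we know of no classification of its
complexity.

We give such a classification for the programs in which local clauses have no
free variables and constraint implications occur in the form
\[
(\forall\bar y:C)\,G\quad\equiv\quad
\exists\bar y\,C\;\wedge\;\forall\bar y\,(C\Rightarrow G).
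\]
This says that $G$ holds in all the cases allowed by $C$, and that there is at
least one such case. We call $C$ a \emph{serial guard}. It may mention
variables bound further out, and it may contain guarded quantifiers itself. It
is a \emph{closed guard} if its free variables are among $\bar y$. The
universal goals in the disc and mortgage examples of \cite{LNR} have
satisfiable closed guards. So has the following \emph{room example}, over the
hours $0,\dots,9$:
\[
\begin{array}{l}
\Delta\equiv\{\forall t\,(t\le 3\Rightarrow \mathit{room}(t)),\;
\forall t\,(4\le t\Rightarrow \mathit{room}(t))\}\\[1mm]
G_k\equiv(\forall a:2\le a\wedge a\le 5)\;
\exists t\,(a\le t\wedge t\le a+k\wedge \mathit{room}(t)).
\end{array}
\]
A visitor arrives at an unknown time $a$ and waits at most $k$ hours. Each
clause describes a room. The goal $G_2$ is provable by the second clause. The
goal $G_1$ is not provable: every arrival time is served by some room, but no
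room serves them all.

We consider two problems over a fixed domain with a finite signature and at
least two elements. \emph{Satisfiability} of guarded constraints is the task of
the solver. \emph{Provability} of a goal from a recursive program is the task
of the whole system. Call the domain \emph{rectangular} if, for every guarded
constraint $C(\bar x,\bar y)$, any two solution sets $C(\bar a,\cdot)$ and
$C(\bar b,\cdot)$ are equal or disjoint. Our results are the following.
\begin{itemize}
\item Over every domain that is not rectangular, satisfiability is PSPACE-hard
and provability is 2EXPTIME-hard (Theorem \ref{hard}).
\item Over every rectangular domain, guarded quantifiers in constraints reduce
to existential quantifiers and unary conditions (Theorem \ref{elim}). If the
domain is also $\omega$-categorical, satisfiability is in P (Theorem
\ref{dich}). It is in P as well for Herbrand equations and for linear equations
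(Theorem \ref{numbers}).
\item For two classes of domains all the bounds match, as Figure \ref{summary}
shows. By a finitely bounded domain we mean a first-order reduct of a finitely
bounded homogeneous structure. This includes the finite domains and those
definable in $(\mathbb Q,<)$.
\end{itemize}
EXPTIME is already the complexity of Datalog programs, so on the good side of
each line the new connectives do not raise the complexity class. Since
$\mathrm{EXPTIME}\neq\mathrm{2EXPTIME}$, the two sides differ unconditionally.

\begin{figure}[t]
\centering
\begin{tabular}{|l|l|l|}
\hline
 & Satisfiability & Provability\\ \hline
\multicolumn{3}{|l|}{\emph{Serial guards, finitely bounded domain}
(Theorem \ref{dich})}\\ \hline
rectangular & in P & EXPTIME-complete\\
otherwise & PSPACE-complete & 2EXPTIME-complete\\ \hline
\multicolumn{3}{|l|}{\emph{Closed guards, finite domain with all constants}
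(Theorem \ref{closed})}\\ \hline
few subpowers & in P & EXPTIME-complete\\
otherwise & PSPACE-complete & 2EXPTIME-complete\\ \hline
\end{tabular}
\caption{The two exact classifications.}\label{summary}
\end{figure}

Neither neighbouring logic behaves so simply. With existential quantifiers
alone, $\omega$-categorical domains have satisfiability problems of
intermediate complexity, unless $\mathrm{P}=\mathrm{NP}$ \cite{BG}. With
unguarded universal quantifiers, finite domains give complete problems for NP,
coNP, DP and $\Theta^p_2$ \cite{ZM}.

On the technical side, constraints with serial guards are the $h$-formulas of
Palyutin \cite{Pal}, and rectangularity is his criterion for stability of
reduced powers; see \cite[Section 2]{DFV}. We show that the same line governs
complexity. Both hardness proofs go through a small language of
\emph{switching formulas}, in which one existential variable can hold an
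exponentially long tape. For closed guards we reach that language through
Barto's theorem \cite{Bar} and a construction of Bova, Chen and Valeriote
\cite{BCV}.

Section \ref{Exampl} gives examples, and Section \ref{Syntax} defines the
fragments and their answers. Section \ref{Switch} treats switching formulas.
Sections \ref{Serial} and \ref{Closed} classify serial and closed guards.
Section \ref{Limits} shows that neither restriction on implications can simply
be dropped. Section \ref{Concl} discusses related work and open cases. The
Appendix contains the more routine proofs.

\section{Examples}\label{Exampl}

The examples anticipate the later theorems. A \emph{polymorphism} of a domain
is an operation that, applied coordinatewise, preserves its relations. It is
\emph{Mal'tsev} if $m(x,y,y)=m(y,y,x)=x$. A finite domain with a Mal'tsev or a
majority polymorphism has few subpowers (see Section \ref{Closed}).

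\begin{ex}[Schedules]
The domain of the room example has the relations $x\le y+k$ on
$\{0,\dots,9\}$ and a constant for each hour. The median is a majority
polymorphism, so constraints with closed guards are tractable, whatever their
quantifier depth. The relation $\le$ is not rectangular, so serial guards are
hard. A first sign of this is that
$(\forall y:x_1\le y\wedge x_2\le y)\,z\le y$ expresses the disjunction
$z\le x_1\vee z\le x_2$. \hfill$\Box$
\end{ex}

\begin{ex}[Measuring flows]
Two meters report the sums $a$ and $b$ of unknown real flows. The constraint
\[
(\forall f_1f_2f_3:f_1+f_2\approx a\wedge f_2+f_3\approx b)\;
f_1\approx e+f_3
\]
says that the readings determine $f_1-f_3$ to be $e$. It is equivalent to
$e+b\approx a$, which is also what we get by quantifying all three equations
existentially. If the last equation is changed to $f_1\approx e$, the
constraint becomes unsatisfiable. Over linear equations, every guarded
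quantifier behaves in one of these two ways. \hfill$\Box$
\end{ex}

\begin{ex}[A Mal'tsev polymorphism is not enough]\label{five}
Take the five elements $00,01,10,11,11'$, and let $E_j$ relate the elements
with the same $j$-th digit. Addition of three arguments modulo 2, digit by
digit, lifts to a Mal'tsev polymorphism: when the sum is $11$, choose between
$11$ and $11'$ as the two identities require. However,
\[
U(x)\equiv(\forall y:E_1(x,y)\wedge E_2(x,y))\;x\approx y
\]
defines $\{00,01,10\}$. Hence $\exists z\,(U(z)\wedge E_1(x,z)\wedge E_2(y,z))$
says that the first digit of $x$ and the second digit of $y$ are not both 1.
This relation is not rectangular, so serial guards are hard. \hfill$\Box$
\end{ex}

\section{Guarded Hereditary Harrop Formulas}\label{Syntax}

A \emph{domain} is a first-order structure $\M$ with a finite signature and a
universe $M$ of at least two elements. It is fixed, and is not part of any
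input. The symbol $\approx$ denotes identity. For a finite set $\Gamma$ of
formulas, $\Gamma\vdash_\M C$ means that every valuation in $\M$ that satisfies
$\Gamma$ satisfies $C$. This gives a constraint system in the sense of
\cite{LNR}. When convenient we replace functions by their graphs.

A constraint is \emph{primitive} if it is built from atomic formulas of $\M$,
$\top$ and $\bot$ by $\wedge$ and $\exists$. These are the usual constraints of
$CLP$. A \emph{primitive relation} is one defined by such a constraint. The
letter $A$ stands for atoms formed with program predicates.

\begin{de}
\emph{Serial} constraints, goals and clauses are given by the following rules,
where $B$ is an atomic formula of $\M$, $\top$ or $\bot$:
\[
\begin{array}{l}
C:=B\mid C_1\wedge C_2\mid\exists x\,C\mid(\forall\bar y:C_1)\,C_2\\
G:=A\mid C\mid G_1\wedge G_2\mid G_1\vee G_2\mid\exists x\,G\mid
(\forall\bar y:C)\,G\mid D\Rightarrow G\\
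D:=A\mid D_1\wedge D_2\mid G\Rightarrow A\mid\forall x\,D
\end{array}
\]
In $D\Rightarrow G$ the clause $D$ must have no free variables. A
\emph{program} is a finite set of clauses without free variables. In the
\emph{closed fragment}, every quantifier $(\forall\bar y:C)$ has all the free
variables of $C$ among $\bar y$.
\end{de}

The plain quantifier $\forall y$ is $(\forall y:\top)$. We write
$A\Leftarrow G$ for the universal closure of $G\Rightarrow A$. In the size of a
formula a guard is counted once.

We recall the calculus $\mathcal{UC}$, which derives sequents
$\Delta;\Gamma\vdash G$ for unrestricted goals. A constraint $C$ is derivable
if $\Gamma\vdash_\M C$. The symbols $\wedge$, $\vee$ and $\forall$ have their
usual right rules. To derive $D\Rightarrow G$ or $C\Rightarrow G$, one adds $D$
to $\Delta$ or $C$ to $\Gamma$ and derives $G$. To derive $\exists x\,G$, one
takes a new variable $y$ and a constraint $C$ with
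$\Gamma\vdash_\M\exists y\,C$, and derives $\Delta;\Gamma,C\vdash G[y/x]$. To
derive $A$, one derives $\exists\bar x\,(A'\approx A\wedge G')$. Here
$\forall\bar x\,(G'\Rightarrow A')$ is a renamed clause of $\Delta$ with the
predicate of $A$, after conjunctions of clauses have been split and facts have
been given the body $\top$, and $A'\approx A$ equates the arguments.

\begin{de}
$\Sat(\M)$ asks whether a given serial constraint is satisfiable in $\M$.
$\Prov(\M)$ asks whether $\Delta;R\vdash_{\mathcal{UC}}G$, for a given serial
program $\Delta$, constraint $R$ and goal $G$. Their restrictions to the closed
fragment are $\Sat_0(\M)$ and $\Prov_0(\M)$.
\end{de}

In both fragments a satisfiability test also decides entailment. Indeed
$C\vdash_\M C'$ holds iff $C$ is unsatisfiable or $(\forall\bar x:C)\,C'$ is
true, where $\bar x$ lists all the free variables.

\begin{de}
The sets $\Ans(\Delta,G)$ of \emph{answers} are generated by the following
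rules. Bound variables are kept distinct from the free variables of $\Delta$.
\begin{itemize}
\item A constraint is an answer of itself.
\item If $C_j$ is an answer of $G_j$ for $j=1,2$, then $C_1\wedge C_2$ is an
answer of $G_1\wedge G_2$. Each answer of $G_1$ or of $G_2$ is an answer of
$G_1\vee G_2$.
\item If $C$ is an answer of $G$, then $\exists x\,C$, $\forall x\,C$ and
$C_0\Rightarrow C$ are answers of $\exists x\,G$, $\forall x\,G$ and
$C_0\Rightarrow G$.
\item $\Ans(\Delta\cup\{D\},G)\subseteq\Ans(\Delta,D\Rightarrow G)$.
\item Each answer of a goal $\exists\bar x\,(A'\approx A\wedge G')$ as above is
an answer of $A$.
\end{itemize}
\end{de}

The next lemma is a form of the soundness and completeness theorems of
\cite{LNR}. It holds for unrestricted programs and goals.

\begin{lemm}\label{answers}
$\Delta;\Gamma\vdash_{\mathcal{UC}}G$ iff $\Gamma\vdash_\M C$ for some
$C\in\Ans(\Delta,G)$.
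\end{lemm}

In each of our fragments, the answers are constraints of that fragment. The
procedure of \cite{LNR} builds their prenex forms. If it always solves the
conjunct $\exists\bar y\,C$ of a guarded goal first, its intermediate
satisfiability tests also stay in the fragment, with pending goals read as
$\top$.

We use two standard facts. First, suppose that a clause has the form
$p(\bar x)\Leftarrow G$, where $\bar x$ are distinct variables that include the
free variables of $G$. Up to equivalence of answers, using it on $p(\bar t)$
amounts to replacing that atom by $G[\bar t/\bar x]$. Second, for a Horn
program with primitive constraints over any structure, $p(\bar a)$ is in the
least model iff $\bar a$ satisfies some answer of $p(\bar x)$ \cite{JL}.

\begin{de}
A finite or countable structure is \emph{$\omega$-categorical} if, for each
$n$, its automorphism group has finitely many orbits on $n$-tuples. A domain is
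\emph{finitely bounded} if its relations are first-order definable, without
parameters, in a structure $\N$ on the same finite or countable universe such
that:
\begin{enumerate}
\item[i)] $\N$ has a finite relational signature, and every isomorphism between
finite substructures extends to an automorphism;
\item[ii)] the finite structures that embed in $\N$ are those that omit a
finite list of forbidden substructures.
\end{enumerate}
\end{de}

Finite domains are finitely bounded, since $\N$ may name all the elements.
Finitely bounded domains are $\omega$-categorical. An orbit of $n$-tuples of
$\N$ is described by an atomic type of polynomial size, and these descriptions
are recognizable in polynomial time. In particular there are $2^{\poly(n)}$
such orbits. Like Lemma \ref{answers}, the next two lemmas are proved in the
Appendix.

\begin{lemm}[Tabulation]\label{table}
If $\M$ is finitely bounded, then $\Sat(\M)$ is in PSPACE and $\Prov(\M)$ is in
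2EXPTIME. If moreover the constraints of one of the two fragments define only
$2^{\poly(n)}$ relations of arity $n$, then provability in that fragment is in
EXPTIME.
\end{lemm}

\begin{lemm}\label{datalog}
For every domain, $\Prov_0(\M)$ is EXPTIME-hard. This holds for Horn programs
without constraints, $R\equiv\top$ and a goal $\mathit{go}(z_0,z_1)$ whose
predicate occurs in no clause body.
\end{lemm}

\section{Switching Formulas}\label{Switch}

Let $W$ be a set with two distinct elements $0$ and $1$. The structure
$\mathcal S_W$ has two sorts. \emph{Controls} $u$ range over $\{0,1\}$, and
\emph{wires} $c,d$ range over $W$, with constants $0$ and $1$. Its atomic
formulas are $c\approx d$ and, for $j=0,1$,
\[
\sw_j(u,c,d),\qquad\text{meaning: if $u=j$ then $c=d$.}
\]

\begin{de}
\emph{Switching formulas} are built from these atomic formulas by $\wedge$,
existential quantification of wires and universal quantification of controls.
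A \emph{switching program} consists of clauses $p(\bar x)\Leftarrow G$, where
$\bar x$ are distinct variables that include the free variables of $G$, and $G$
is built from atomic formulas and program atoms by $\wedge$ and existential
quantification of wires. Its answers are formed by substitution of clause
bodies.
\end{de}

Any map $W\to W'$ that preserves $0$ and $1$ preserves switching formulas. So
the truth of a switching sentence does not depend on $W$. The first lower bound
uses the abbreviation trick of Stockmeyer and Meyer \cite{SM}, and is close to
the hardness of quantified equality constraints \cite{BCeq}.

\begin{lemm}\label{pspace}
Truth of switching sentences is PSPACE-hard.
\end{lemm}
\begin{proof}
For a quantified Boolean formula $\varphi$ in negation normal form, we build a
switching formula $T_\varphi(c,d)$ that means ``if $\varphi$ then $c=d$''. For
a literal it is an atomic formula $\sw_j$. The other cases are
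\begin{align*}
T_{\varphi\vee\psi}(c,d)&\equiv T_\varphi(c,d)\wedge T_\psi(c,d),\\
T_{\varphi\wedge\psi}(c,d)&\equiv
\exists e\,(T_\varphi(c,e)\wedge T_\psi(e,d)),\\
T_{\exists u\varphi}(c,d)&\equiv\forall u\,T_\varphi(c,d),\\
T_{\forall u\varphi}(c,d)&\equiv\exists e\,\forall u\,\exists c'd'\,
\bigl(\sw_0(u,c',c)\wedge\sw_0(u,d',e)\wedge{}\\
&\hspace{28mm}\sw_1(u,c',e)\wedge\sw_1(u,d',d)\wedge T_\varphi(c',d')\bigr).
\end{align*}
The last formula asks for an $e$ such that $\varphi[0/u]$ implies $c=e$ and
$\varphi[1/u]$ implies $e=d$. Such an $e$ exists unless both instances hold and
$c\ne d$. The size is linear. For a sentence $\varphi$, the sentence
$T_\varphi(0,1)$ is true iff $\varphi$ is false.
\end{proof}

The second lower bound depends on the requirement that one answer serve all
values of the controls.

\begin{lemm}\label{twoexp}
It is 2EXPTIME-hard to decide, given a switching program and an atom
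$\mathit{go}(\bar u)$ with control arguments, whether the atom has an answer
$\varphi$ such that $\forall\bar u\,\varphi$ is true. The predicate
$\mathit{go}$ may be assumed to occur in no clause body.
\end{lemm}
\begin{proof}
2EXPTIME is alternating exponential space \cite{CKS}. So it is 2EXPTIME-hard to
decide acceptance, given $n\ge1$ in unary and an alternating machine with
alphabet $\{0,1\}$ that starts in state $q_0$ at cell 0 of a tape of zeros and
stays within the cells $0,\dots,2^n-1$. We present the machine by rules
\[
(q,s)\longrightarrow(q_1,s_1,m_1),\dots,(q_k,s_k,m_k),
\qquad k\ge0,\quad m_l\in\{+1,-1\}.
\]
The accepting configurations form the least set with this property: a
configuration in state $q$ that scans $s$ is accepting if, for some rule for
$(q,s)$, all its $k$ successors are.

In the following program $\bar u,\bar h,\bar g$ have length $n$. The first two
lines stand for one clause for each $j\in\{0,1\}$, and the fifth for one clause
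for each $i\le n$.
\begin{align*}
\mathit{same}(u,h,c,d)&\Leftarrow h\approx j\wedge\sw_j(u,c,d)\\
\mathit{diff}(u,h,c,d)&\Leftarrow h\approx j\wedge\sw_{1-j}(u,c,d)\\
\mathit{at}(\bar u,\bar h,c,d)&\Leftarrow\exists e_0\dots e_n\,
\bigl(e_0\approx c\wedge e_n\approx d\wedge
\textstyle\bigwedge_i\mathit{same}(u_i,h_i,e_{i-1},e_i)\bigr)\\
\mathit{off}(\bar u,\bar h,c,d)&\Leftarrow
\textstyle\bigwedge_i\mathit{diff}(u_i,h_i,c,d)\\
\mathit{move}_{+1}(\bar h,\bar g)&\Leftarrow
\textstyle\bigwedge_{l<i}h_l\approx g_l\wedge h_i\approx0\wedge g_i\approx1
\wedge\bigwedge_{l>i}(h_l\approx1\wedge g_l\approx0)\\
\mathit{move}_{-1}(\bar h,\bar g)&\Leftarrow\mathit{move}_{+1}(\bar g,\bar h)\\
\mathit{go}(\bar u)&\Leftarrow\mathit{acc}_{q_0}(\bar u,\bar0,0)
\end{align*}
Each rule of the machine contributes the clause
\begin{align*}
\mathit{acc}_q(\bar u,\bar h,t)\Leftarrow\mathit{at}(\bar u,\bar h,t,s)\wedge
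\bigwedge_{l=1}^k\exists t'\bar g\,\bigl(&\mathit{at}(\bar u,\bar h,t',s_l)
\wedge\mathit{off}(\bar u,\bar h,t,t')\wedge{}\\
&\mathit{move}_{m_l}(\bar h,\bar g)\wedge
\mathit{acc}_{q_l}(\bar u,\bar g,t')\bigr).
\end{align*}

Take $W=\{0,1\}$ and $I=\{0,1\}^n$, and consider the direct power
$\mathcal S_W^I$. Let $\bar\pi$ be the tuple of the $n$ projections
$I\to\{0,1\}$. A primitive formula holds in a power iff it holds in each
coordinate. Hence an answer $\varphi$ holds for all $\bar u$ in $\mathcal S_W$
iff $\varphi(\bar\pi)$ holds in $\mathcal S_W^I$. So the required answer exists
iff $\mathit{go}(\bar\pi)$ is in the least model of the program over
$\mathcal S_W^I$.

A wire of the power is a function $t:I\to\{0,1\}$, that is, a tape. Identify an
address $a\in I$ with the corresponding tuple of constant functions. In the
least model:
\begin{itemize}
\item $\mathit{at}(\bar\pi,a,c,d)$ holds iff $c(a)=d(a)$, because $a$ is the
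only coordinate at which all the equations $e_{i-1}=e_i$ are imposed;
\item $\mathit{off}(\bar\pi,a,c,d)$ holds iff $c(b)=d(b)$ for all $b\ne a$;
\item $\mathit{move}_m(a,\bar g)$ holds iff $\bar g$ is the address $a+m$.
\end{itemize}
Therefore, on the atoms $\mathit{acc}_q(\bar\pi,a,t)$, the clauses are exactly
the rules that generate the accepting configurations $(q,a,t)$. So
$\mathit{go}(\bar\pi)$ is in the least model iff the machine accepts.
\end{proof}

\section{Serial Guards}\label{Serial}

The \emph{fibre} of a relation $P(\bar x,\bar y)$ at $\bar a$ is the set
$P_{\bar a}=\{\bar b\mid P(\bar a,\bar b)\}$.

\begin{de}
A relation is \emph{rectangular} if, for every division of its arguments into
$\bar x$ and $\bar y$, any two fibres are equal or disjoint. A domain is
\emph{rectangular} if all the relations defined by serial constraints are.
\end{de}

\subsection{Hardness}

We shall define a Boolean algebra from any failure of rectangularity. Let $L$
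be a partially ordered set with least element $0$ and greatest element $1$.
Write $\sqcap$ and $\sqcup$ for meets and joins, when they exist. Call $(e,e')$
a \emph{central pair} if $z\mapsto(z\sqcap e,z\sqcap e')$ is defined everywhere
and is an order isomorphism from $L$ onto $[0,e]\times[0,e']$. The
\emph{centre} of $L$ is the set of first components of central pairs. The
following fact is due to Birkhoff \cite[Chapter III]{Bir}, and a short proof is
in the Appendix.

\begin{lemm}\label{centre}
The centre of $L$ is a Boolean algebra, with the bounds, meets and joins of
$L$.
\end{lemm}

\begin{tho}[Hardness]\label{hard}
If a domain $\M$ is not rectangular, then $\Sat(\M)$ is PSPACE-hard and
$\Prov(\M)$ is 2EXPTIME-hard.
\end{tho}
\begin{proof}
Let a serial constraint $P$ have fibres $P_{\bar a}$ and $P_{\bar b}$ that
meet, with $P_{\bar b}\not\subseteq P_{\bar a}$. In this proof the letters
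$v,w,z,s,e$ stand for tuples of the form $(\bar x_1,\bar x_2)$. Put
\[
F(v,\bar y)\equiv P(\bar x_1,\bar y)\wedge P(\bar x_2,\bar y),\qquad
v\sqsubseteq w\;\equiv\;(\forall\bar y:F(v,\bar y))\,F(w,\bar y).
\]
Thus $v\sqsubseteq w$ means $\emptyset\ne F_v\subseteq F_w$. This order is the
one used in \cite[Theorem 2.10]{DFV}. Given $v_0\sqsubseteq v_1$, let
$L(v)\equiv v_0\sqsubseteq v\wedge v\sqsubseteq v_1$. The sets $F_v$ with
$L(v)$ form a partially ordered set with bounds $F_{v_0}$ and $F_{v_1}$. The
bounds are distinct for $v_0=(\bar a,\bar b)$ and $v_1=(\bar b,\bar b)$.

Meets in this set are defined by the serial constraint
\begin{align*}
\mathit{meet}(v,w,z)\equiv{}&L(v)\wedge L(w)\wedge L(z)\wedge
z\sqsubseteq v\wedge z\sqsubseteq w\wedge{}\\
&(\forall s:L(s)\wedge s\sqsubseteq v\wedge s\sqsubseteq w)\;s\sqsubseteq z,
\end{align*}
and $\mathit{join}$ is defined dually. The guards are satisfied by $s=z$, so
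their existential conjuncts add nothing. Let $\mathit{cen}(e,e')$ be the
conjunction of $L(e)$, $L(e')$ and
\begin{align*}
&(\forall z:L(z))\;\exists vw\,\bigl(\mathit{meet}(z,e,v)\wedge
\mathit{meet}(z,e',w)\wedge\mathit{join}(v,w,z)\bigr),\\
&(\forall vw:L(v)\wedge L(w)\wedge v\sqsubseteq e\wedge w\sqsubseteq e')\;
\exists z\,\bigl(\mathit{meet}(z,e,v)\wedge\mathit{meet}(z,e',w)\bigr).
\end{align*}
These guards are satisfied by $v_0$. The first line says that the map
$z\mapsto(z\sqcap e,z\sqcap e')$ is defined everywhere and that $z$ is the join
of its two components. This holds iff the map is an order embedding. The second
line says that the map is onto. Hence
$Z(e)\equiv\exists e'\,\mathit{cen}(e,e')$ defines the centre. By Lemma
\ref{centre} it is a Boolean algebra $\mathbf B(v_0,v_1)$.

Now read a switching sentence $\varphi$ in an arbitrary Boolean algebra. Let
both sorts range over the algebra, read $\sw_1(u,c,d)$ as
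$u\sqcap c=u\sqcap d$, and read $\sw_0(u,c,d)$ as $u\sqcup c=u\sqcup d$. In the
two-element algebra this is the original meaning. If $\varphi$ is true there,
its Skolem functions are given by Boolean terms. Substituting them yields
identities, so $\varphi$ is true in every Boolean algebra. Conversely, every
nontrivial Boolean algebra maps onto the two-element one, and surjective
homomorphisms preserve positive sentences. So if $\varphi$ is true in some
nontrivial Boolean algebra, then it is true.

Translate $\varphi$ into a serial constraint $\varphi^\flat(v_0,v_1)$ that
expresses it in $\mathbf B(v_0,v_1)$. Variables become tuples, and $0,1$ become
$v_0,v_1$. Equations are written with $\sqsubseteq$, $\mathit{meet}$ and
$\mathit{join}$. An existential variable $c$ receives the conjunct $Z(c)$, and
$\forall u$ becomes $(\forall u:Z(u))$, whose guard is satisfied by $v_0$. By
the previous paragraph,
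\[
\varphi\text{ is true}\quad\text{iff}\quad
\M\models(\forall v_0v_1:v_0\sqsubseteq v_1)\,\varphi^\flat .
\tag{$\dag$}
\]
The size is linear, so Lemma \ref{pspace} gives the first claim.

Translate the bodies of a switching program in the same way, and pass $v_0,v_1$
as extra arguments to every predicate. The answers of the goal
\[
(\forall v_0v_1:v_0\sqsubseteq v_1)\,(\forall u_1:Z(u_1))\cdots
(\forall u_n:Z(u_n))\;\mathit{go}(v_0,v_1,\bar u)
\]
are equivalent to the right-hand sides of $(\dag)$ for the sentences
$\forall\bar u\,\varphi$, where $\varphi$ ranges over the answers of
$\mathit{go}(\bar u)$. Lemmas \ref{answers} and \ref{twoexp} give the second
claim.
\end{proof}

\subsection{Elimination of guards}

The \emph{link} of a relation $P(\bar x,y)$ at the argument $y$ is the binary
relation $\lambda(y,y')\equiv\exists\bar x\,(P(\bar x,y)\wedge P(\bar x,y'))$.
Links are familiar from algorithms for Mal'tsev constraints \cite{BD}. The
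fibre $\lambda_b$ is the union of the fibres of $P$ that contain $b$. Hence,
for rectangular $P$,
\[
P(\bar a,b)\quad\text{implies}\quad P_{\bar a}=\lambda_b. \tag{$\ddag$}
\]

\begin{de}
For binary relations $\alpha,\beta$ on $M$, put
$U_{\alpha,\beta}=\{b\mid\emptyset\ne\alpha_b\subseteq\beta_b\}$. The structure
$\M^*$ is the least expansion of $\M$ by unary relations that has
$U_{\alpha,\beta}$ among its relations whenever $\alpha$ and $\beta$ are
primitive relations of $\M^*$.
\end{de}

Since $U_{\alpha,\beta}(y)$ is $(\forall y':\alpha(y,y'))\,\beta(y,y')$, all the
relations of $\M^*$ are defined in $\M$ by serial constraints.

\begin{lemm}[Collapse]\label{collapse}
Suppose that all the primitive relations of $\M^*$ are rectangular. For
primitive constraints $P,Q$ over $\M^*$, there are unary relations
$U_1,\dots,U_m$ of $\M^*$ such that $(\forall y_1\dots y_m:P)\,Q$ is equivalent
to
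\[
\exists y_1\dots y_m\,\bigl(P\wedge Q\wedge U_1(y_1)\wedge\dots\wedge
U_m(y_m)\bigr).
\]
\end{lemm}
\begin{proof}
For $0\le j\le m$ put $P^j\equiv\exists y_{j+1}\dots y_m\,P$ and
$E^j\equiv(\forall y_{j+1}\dots y_m:P)\,Q$. Then $E^m$ is equivalent to
$P\wedge Q$, each $E^j$ entails $P^j$, and $E^{j-1}$ is equivalent to
$(\forall y_j:P^j)\,E^j$.

Assume, by downward induction, that $E^j$ defines a primitive relation of
$\M^*$. Let $\alpha$ and $\beta$ be the links of $P^j$ and $E^j$ at $y_j$, and
let $U_j=U_{\alpha,\beta}$. We have $E^{j-1}(\bar a)$ iff
$\emptyset\ne P^j_{\bar a}\subseteq E^j_{\bar a}$. This fails if $E^j_{\bar a}$
is empty. If $b\in E^j_{\bar a}$, then $(\ddag)$ gives $P^j_{\bar a}=\alpha_b$
and $E^j_{\bar a}=\beta_b$, so the condition is just $b\in U_j$. Therefore
$E^{j-1}$ is equivalent to $\exists y_j\,(E^j\wedge U_j(y_j))$. At $j=1$ we
obtain the statement.
\end{proof}

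A finite structure has only rectangular primitive relations iff it has a
Mal'tsev polymorphism. We recall the standard argument. A Mal'tsev operation
sends $(\bar a,\bar c),(\bar b,\bar c),(\bar b,\bar d)$ to $(\bar a,\bar d)$.
For the converse, the primitive relations of a finite structure are exactly
those preserved by its polymorphisms \cite{Gei,BKKR}. So the pairs of binary
operations $(f(x,y,y),f(x,x,y))$, with $f$ a ternary polymorphism, form a
primitive relation. It contains $(x,x)$, $(y,x)$ and $(y,y)$. If it is
rectangular, it contains $(x,y)$.

\begin{tho}[Elimination]\label{elim}
A domain $\M$ is rectangular iff all the primitive relations of $\M^*$ are
rectangular. In that case every serial constraint is equivalent to a primitive
constraint over $\M^*$ with linearly many symbols. A finite domain $\M$ is
rectangular iff $\M^*$ has a Mal'tsev polymorphism, and this is decidable from
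$\M$.
\end{tho}
\begin{proof}
The primitive relations of $\M^*$ are defined by serial constraints, which
gives one implication. For the other, apply Lemma \ref{collapse} to innermost
guarded quantifiers until none is left. Each application adds one atom per
variable and copies nothing, which also gives the size bound. For finite $\M$,
a binary relation is primitive iff it is preserved by the polymorphisms of
arity $|M|^2$. Hence $\M^*$ can be computed in finitely many rounds.
\end{proof}

Example \ref{five} shows that $\M^*$ cannot be replaced by $\M$ in this
theorem.

\subsection{The dichotomy}

To obtain an algorithm, we must compute the sets $U_j$ and solve the primitive
constraint that remains. The next lemma serves both purposes.

\begin{lemm}\label{core}
Let $\mathcal A$ be an $\omega$-categorical structure with a finite relational
signature, all of whose primitive relations are rectangular. Then
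satisfiability of primitive constraints in $\mathcal A$ is in P.
\end{lemm}
\begin{proof}
By Bodirsky's theorem on cores \cite{Bod}, there is an $\omega$-categorical,
possibly finite, structure $\mathcal K$ in which every orbit of tuples is a
primitive relation, with homomorphisms $g:\mathcal K\to\mathcal A$ and
$h:\mathcal A\to\mathcal K$. The two structures satisfy the same primitive
sentences. The endomorphism $hg$ preserves primitive relations, so it keeps
every tuple in its orbit.

Let $P$ be primitive, and let $P(\bar a,\bar c)$, $P(\bar b,\bar c)$ and
$P(\bar b,\bar d)$ hold in $\mathcal K$. Applying $g$, rectangularity in
$\mathcal A$, and then $h$, we get $P(hg\bar a,hg\bar d)$. Hence
$P(\bar a,\bar d)$. So the primitive relations of $\mathcal K$ are rectangular.

Suppose that $\mathcal K$ is infinite. By Ramsey's theorem there are distinct
$a_1,a_2,a_3$ such that $(a_1,a_2)$, $(a_1,a_3)$ and $(a_2,a_3)$ lie in one
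orbit $O$. The fibres $O_{a_1}$ and $O_{a_2}$ share $a_3$, so they are equal.
Then $(a_2,a_2)\in O$, which is impossible for an orbit of pairs of distinct
elements. Thus $\mathcal K$ is finite, and it has a Mal'tsev polymorphism.
Satisfiability of primitive constraints over such a structure is in P
\cite{BD}.
\end{proof}

\begin{lemm}\label{count}
If $\M$ is finitely bounded and rectangular, then serial constraints define
only $2^{\poly(n)}$ relations of arity $n$.
\end{lemm}
\begin{proof}
In this proof, definable means defined by a serial constraint. For a definable
$P\subseteq M^n$, let $P^j$ be its projection to the first $j$ coordinates, and
let $\lambda^j(P)$ be the link of $P^j$ at its last argument. Links grow with
$P$.

We claim that if $Q\subseteq P$ are definable and have the same $n$ links, then
$Q=P$. Since $\lambda^1(P)=P^1\times P^1$, we have $Q^1=P^1$. Suppose
$Q^{j-1}=P^{j-1}$, and let $\bar a$ belong to this set. Choose
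$b\in Q^j_{\bar a}\subseteq P^j_{\bar a}$. By $(\ddag)$,
$Q^j_{\bar a}=\lambda^j(Q)_b=\lambda^j(P)_b=P^j_{\bar a}$. So $Q^j=P^j$, and the
claim follows.

Let the underlying homogeneous structure have $r$ orbits of pairs. Every link
is a union of them, so a chain of definable $n$-ary relations has at most $rn$
strict inclusions. There are finitely many definable $n$-ary relations and they
are closed under intersection, so any set of orbits of $n$-tuples lies in a
least one. Given a definable $P$, start with the empty relation. Repeatedly
choose an orbit in $P$ that is not yet covered, and pass to the least definable
relation that contains the chosen orbits. This reaches $P$ in at most $rn$
steps. So $P$ is determined by at most $rn$ of the $2^{\poly(n)}$ orbits.
\end{proof}

\begin{tho}[Dichotomy for serial guards]\label{dich}
Let $\M$ be a domain.
\begin{enumerate}
\item Suppose that $\M$ is $\omega$-categorical. Then $\Sat(\M)$ is in P if
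$\M$ is rectangular, and PSPACE-hard otherwise.
\item Suppose that $\M$ is finitely bounded. If it is rectangular, then
$\Sat(\M)$ is in P and $\Prov(\M)$ is EXPTIME-complete. Otherwise $\Sat(\M)$ is
PSPACE-complete and $\Prov(\M)$ is 2EXPTIME-complete.
\end{enumerate}
\end{tho}
\begin{proof}
Let $\M$ be $\omega$-categorical and rectangular. It has finitely many
definable unary and binary relations. So $\M^*$ has a finite signature, and the
map $(\alpha,\beta)\mapsto U_{\alpha,\beta}$ is a fixed finite table. Choose a
representative $(a,b)$ of each orbit of pairs. The expansion of $\M^*$ by
$\{a\}$ and $\{b\}$ is $\omega$-categorical. Its primitive relations come from
those of $\M^*$ by fixing arguments, so they are rectangular. By Lemma
\ref{core} we can test in polynomial time whether a primitive constraint
$\lambda(y,y')$ over $\M^*$ holds at $(a,b)$. Doing this for every
representative identifies the relation that $\lambda$ defines.

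The links in the proof of Lemma \ref{collapse} are given by primitive
constraints of linear size. Hence each $U_j$ is found in polynomial time, and
so is the primitive constraint of Theorem \ref{elim}. Lemma \ref{core} decides
its satisfiability. With Theorem \ref{hard}, this proves item 1. Item 2 follows
from item 1, Theorem \ref{hard}, and Lemmas \ref{table}, \ref{datalog} and
\ref{count}.
\end{proof}

\subsection{Trees and numbers}

The Herbrand universe and the reals, which are central in \cite{LNR}, are in
general not covered by Theorem \ref{dich}. Provability over such domains is in
general undecidable already for $CLP$, but the solver can be treated directly.

\begin{tho}\label{numbers}
\begin{enumerate}
\item If the domain $\M$ is the algebra of ground terms over a finite
signature, with equality as its only relation, then $\Sat(\M)$ is in P.
\item Let $\M$ be $(\mathbb Z,+)$ with finitely many arbitrary relations, or
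$(\mathbb R,+)$ with finitely many relations definable without parameters in
the real field. If every nonempty one of these relations is a coset of a
subgroup, then $\Sat(\M)$ is in P. Otherwise it is PSPACE-hard.
\end{enumerate}
\end{tho}
\begin{proof}
If a nonempty relation $\rho$ is not a coset, there are
$\bar a,\bar b,\bar c\in\rho$ with $\bar a-\bar b+\bar c\notin\rho$. The fibres
of $\rho(\bar x+\bar y)$ at $\bar a$ and $\bar b$ both contain $\bar0$, and only
the second contains $\bar c-\bar b$. So Theorem \ref{hard} applies.

In the other cases, let $P(\bar x,\bar y)$ and $Q(\bar x,\bar y)$ be primitive.
We show that the condition $P_{\bar a}=(P\wedge Q)_{\bar a}$ has the same truth
value at all $\bar a$ for which the right-hand side is nonempty, and that this
value can be computed in polynomial time. Then $(\forall\bar y:P)\,Q$ can be
replaced by $\exists\bar y\,(P\wedge Q)$ or by $\bot$. Working from the inside
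out leaves a primitive constraint of linear size. Its satisfiability is decided
by unification or by linear algebra. The same test lets us assume that
$P\wedge Q$ is satisfiable.

\emph{Terms.} Let $\theta$ be a most general unifier of the equations of $P$,
and let $\theta\sigma$ be one for $P\wedge Q$. Let $\bar v$ list the variables
of $\bar x\theta$, and let $\bar w$ list the other variables of $\bar y\theta$.
A tuple $\bar a$ as above determines the value of $\bar v$, and $P_{\bar a}$ is
in bijection with the set of all values of $\bar w$. Under this bijection,
$(P\wedge Q)_{\bar a}$ corresponds to the ground instances of $\bar w\sigma$ in
which the variables of $\bar v\sigma$ take the values determined by $\bar a$.
There are at least two function symbols, counting constants, since $|M|\ge2$.
So these instances are all the tuples iff $\bar w\sigma$ consists of distinct
variables that do not occur in $\bar v\sigma$. This condition does not mention
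$\bar a$, and unification on shared terms decides it in polynomial time
\cite{PW}.

\emph{Cosets.} Subgroups of $\mathbb Z^k$ are finitely generated. A definable
subgroup $H$ of $\mathbb R^k$ is a linear subspace: for $\bar g\in H$, the set
$\{t\mid t\bar g\in H\}$ is an infinite definable subgroup of $\mathbb R$, so
it contains an interval and equals $\mathbb R$. A coset definable without
parameters is spanned by its real algebraic points. Thus primitive constraints
are projections of linear systems, with coefficients in $\mathbb Z$ or in a
fixed number field. The nonempty fibres of $P$ are cosets of one subgroup $H$,
obtained by making the system homogeneous and putting $\bar x=\bar0$. Those of
$P\wedge Q$ are cosets of one subgroup $H'\subseteq H$. The condition is
$H=H'$. It is decided in polynomial time by Hermite normal forms or by Gaussian
elimination \cite{Sch}.
\end{proof}

\section{Closed Guards}\label{Closed}

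Closed guards remain tractable over more domains. In this section $\M$ is
finite and has a constant for every element. Its polymorphisms are therefore
\emph{idempotent}: $f(x,\dots,x)=x$. A set of tuples \emph{generates} the least
primitive relation that contains it, which is its closure under the
polymorphisms.

For $k\ge2$, a \emph{$k$-edge operation} has arity $k+1$ and satisfies the $k$
identities
\[
e(y,y,x,\dots,x)=x,\qquad e(y,x,y,x,\dots,x)=x,\qquad
e(x,\dots,x,y,x,\dots,x)=x,
\]
where in the last one the single $y$ is in any of the positions $4,\dots,k+1$.
Each argument position holds $y$ in at least one identity. Mal'tsev and
majority operations yield edge operations. We use the following results.
\begin{enumerate}
\item[(F1)] $\M$ has an edge polymorphism iff it has \emph{few subpowers}, that
is, only $2^{\poly(n)}$ primitive relations of arity $n$ \cite{BIMMVW}.
\item[(F2)] In that case one can compute in polynomial time, from a primitive
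constraint with $n$ free variables, a set of $\poly(n)$ tuples that generates
its relation \cite{IMMVW}. (Order the free variables first, and keep the part of
the compact representation of the solution set that concerns them.)
\item[(F3)] If the algebra of polymorphisms of $\M$ generates a congruence
modular variety, then $\M$ has few subpowers \cite{Bar}.
\item[(F4)] A variety is congruence modular if, in its free algebra on
$a,b,c,d$, the pair $(a,d)$ lies in the congruence
$\Cg(b,c)\vee\bigl(\Cg((a,d),(b,c))\cap\Cg((a,b),(c,d))\bigr)$ \cite{Day}. Here
$\Cg$ denotes the congruence generated by the given pairs.
\end{enumerate}

\begin{lemm}\label{gen}
Every constraint of the closed fragment defines a primitive relation. If the
closed guard $C$ is satisfiable and $X$ generates its relation, then
$(\forall\bar y:C)\,C'$ is equivalent to
$\bigwedge_{\bar b\in X}C'[\bar b/\bar y]$, for every $C'$ of the closed
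fragment.
\end{lemm}
\begin{proof}
The constraint $(\forall\bar y:C)\,C'$ is equivalent to $\bot$ or to the
conjunction of the $C'[\bar b/\bar y]$ over all solutions $\bar b$ of $C$. The
first claim follows by induction. Since all elements are named, each fibre
$C'_{\bar a}$ is then primitive. So it contains the relation of $C$ iff it
contains $X$.
\end{proof}

The algorithm adapts Chen's collapsing of universal quantifiers \cite{Chen} to
blocks that range over generating sets.

\begin{lemm}\label{edge}
If $\M$ has an edge polymorphism, then $\Sat_0(\M)$ is in P.
\end{lemm}
\begin{proof}
Let $e$ be a $k$-edge polymorphism. We compute a generating set for each guard,
from the inside out, and finally for the whole constraint. Consider one of
these constraints, $\varphi$. Its guards have generating sets $X_1,\dots,X_m$,
where we count only the guards that do not lie inside another guard of
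$\varphi$. Each $X_j$ has size polynomial in the number of variables that its
quantifier binds. If some $X_j$ is empty, then $\varphi$ is equivalent to
$\bot$. Otherwise Lemma \ref{gen} gives the equivalent prenex form
\[
\exists\bar z_0\;\forall\bar y_1\in X_1\;\exists\bar z_1\cdots
\forall\bar y_m\in X_m\;\exists\bar z_m\;\psi,
\]
where $\psi$ is a quantifier-free primitive constraint. Fix $\bar d_j\in X_j$.
For $J\subseteq\{1,\dots,m\}$, let $\varphi_J$ be the result of replacing $X_j$
by $\{\bar d_j\}$ for all $j\notin J$. Clearly $\varphi$ entails $\varphi_J$.

Fix values of the free variables at which $\varphi_J$ holds whenever $|J|<k$.
We show by induction on $|J|$ that every $\varphi_J$ holds there. Let
$|J|\ge k$, and choose distinct $j_1,\dots,j_k\in J$. For $l\le k+1$, obtain
$J_l$ from $J$ by removing each $j_r$ such that the $r$-th edge identity has
$y$ in position $l$. Then $J_l$ is a proper subset of $J$, so the existential
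player has a winning strategy for $\varphi_{J_l}$. She plays $\varphi_J$ by
running these $k+1$ games in parallel. She passes a universal move $\bar b_j$
to game $l$ if $j\in J_l$, and passes $\bar d_j$ otherwise. She replies by
applying $e$ coordinatewise to the $k+1$ replies.

Applying $e$ to the moves that were passed gives back $\bar b_j$. For $j=j_r$
this is the $r$-th identity, and for other $j$ it is idempotence. Idempotence
also returns the values of the free variables. So the final valuation is the
image under $e$ of $k+1$ solutions of $\psi$, and it is a solution.

Hence $\varphi$ is equivalent to $\bigwedge_{|J|<k}\varphi_J$. Each conjunct
has fewer than $k$ blocks that range over more than one tuple. Writing the
blocks as conjunctions gives a primitive constraint of polynomial size, to
which (F2) applies. The size of its output depends only on the number of free
variables, so sizes do not accumulate with nesting. The constraint is
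satisfiable iff the last generating set is nonempty.
\end{proof}

For the lower bound we use the idempotent case of the pentagon construction in
\cite[Section 4]{BCV}.

\begin{lemm}\label{pentagon}
If $\M$ has no edge polymorphism, then $\Sat_0(\M)$ is PSPACE-hard and
$\Prov_0(\M)$ is 2EXPTIME-hard. The latter holds for Horn programs with
primitive constraints, a primitive $R$ and an atomic goal.
\end{lemm}
\begin{proof}
Let $\mathcal V$ be the variety generated by the algebra of polymorphisms. Its
free algebra $F$ on two generators is the set of binary polymorphisms, and the
generators $\mathbf x,\mathbf y$ are the two projections. We regard $F$ as a
primitive relation of arity $|M|^2$. Let $\gamma$ be the congruence of
$F\times F$ generated by the pair
$((\mathbf x,\mathbf x),(\mathbf x,\mathbf y))$. Put
\[
S(b,c,d)\quad\text{iff}\quad b,c,d\in F\text{ and }(b,c)\,\gamma\,(b,d).
\]
This relation is preserved by the polymorphisms, so it is primitive.

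First, $S(\mathbf x,c,d)$ holds for all $c,d\in F$. Indeed, if
$c=t(\mathbf x,\mathbf y)$, then idempotence gives
$(\mathbf x,c)=t((\mathbf x,\mathbf x),(\mathbf x,\mathbf y))$, which is
$\gamma$-related to $(\mathbf x,\mathbf x)$.

Second, the equivalence relation $\eta=S(\mathbf y,\cdot,\cdot)$ on $F$
separates $\mathbf x$ from $\mathbf y$. To see this, map the free algebra on
$a,b,c,d$ to $F\times F$ by
\[
a\mapsto(\mathbf y,\mathbf x),\quad b\mapsto(\mathbf x,\mathbf x),\quad
c\mapsto(\mathbf x,\mathbf y),\quad d\mapsto(\mathbf y,\mathbf y).
\]
The map is onto, since it sends $s(t(b,c),t(a,d))$ to
$(s(\mathbf x,\mathbf y),t(\mathbf x,\mathbf y))$. Its kernel is
$\Cg((a,d),(b,c))\cap\Cg((a,b),(c,d))$. So the preimage of $\gamma$ is the
congruence in (F4). By (F1) and (F3), $\mathcal V$ is not congruence modular.
Hence this preimage does not contain $(a,d)$, as required.

Take $W=F/\eta$, with the classes of $\mathbf x$ and $\mathbf y$ as $0$ and
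$1$. Let $K\subseteq F^2$ be the primitive relation generated by
$\kappa_0=(\mathbf y,\mathbf x)$ and $\kappa_1=(\mathbf x,\mathbf y)$. Translate
a switching formula $\varphi$ into a constraint $\varphi^\sharp$ of the closed
fragment as follows.
\begin{itemize}
\item Wires range over $F$, and $0,1$ become $\mathbf x,\mathbf y$.
\item A control $u$ becomes a pair $(b_0,b_1)$, and $\forall u$ becomes
$(\forall b_0b_1:K(b_0,b_1))$.
\item $c\approx d$ becomes $S(\mathbf y,c,d)$, and $\sw_j(u,c,d)$ becomes
$S(b_j,c,d)$.
\end{itemize}
Represent each control value $j$ by $\kappa_j$, and each wire value by any
element of its class. Then $\varphi$ holds in $\mathcal S_W$ iff
$\varphi^\sharp$ holds in $\M$. For atomic formulas this follows from the two
properties of $S$. The steps for $\wedge$ and $\exists$ are immediate, and the
step for $\forall$ is Lemma \ref{gen} with $X=\{\kappa_0,\kappa_1\}$.

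Lemma \ref{pspace} now gives the first claim. For the second, translate the
program of Lemma \ref{twoexp} clause by clause, and take the goal
$\mathit{go}(\bar u)$ with $R\equiv\bigwedge_iK(u_i)$. An answer
$\varphi^\sharp$ is entailed by $R$ iff $\forall\bar u\,\varphi$ is true. Lemma
\ref{answers} finishes the proof.
\end{proof}

\begin{tho}[Dichotomy for closed guards]\label{closed}
Let $\M$ be a finite domain with a constant for every element. If $\M$ has few
subpowers, then $\Sat_0(\M)$ is in P and $\Prov_0(\M)$ is EXPTIME-complete.
Otherwise $\Sat_0(\M)$ is PSPACE-complete and $\Prov_0(\M)$ is
2EXPTIME-complete.
\end{tho}
\begin{proof}
In the first case, Lemma \ref{edge} applies by (F1). By Lemma \ref{gen} the
closed fragment defines only $2^{\poly(n)}$ relations of arity $n$, so Lemmas
\ref{table} and \ref{datalog} settle provability. The second case follows from
Lemmas \ref{pentagon} and \ref{table}.
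\end{proof}

We can now compare the cost of the two notions of correct answer in
\cite{Mah} and \cite{LNR}.

\begin{coro}\label{maher}
Let $\M$ be as in Theorem \ref{closed}. The input is a Horn program with
primitive constraints, an atom $A$ and a primitive constraint $R$. Whether $R$
entails a finite disjunction of answers of $A$ is decidable in EXPTIME. Whether
$R$ entails a single answer is EXPTIME-complete if $\M$ has few subpowers, and
2EXPTIME-complete otherwise. This remains so when $R$ is known to entail a
disjunction of answers.
\end{coro}
\begin{proof}
The first question asks whether $A$ is in the least model at all solutions of
$R$. It is decided by grounding the program. By Lemma \ref{answers}, the second
question is an instance of $\Prov_0(\M)$, and the hard instances of Lemmas
\ref{datalog} and \ref{pentagon} have the required form. Add to those instances
the clause $\mathit{go}(\bar x)\Leftarrow\bigwedge_i\mathit{dom}(x_i)$ and the
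facts $\mathit{dom}(a)$ for $a\in M$. Together the new answers cover all
tuples. Each has only one solution, while $R$ has at least two, so $R$ entails
none of them.
\end{proof}

\section{Unrestricted Implications}\label{Limits}

Our fragment restricts both kinds of implication in $HH(\mathcal C)$. If either
restriction is dropped, no domain stays on the good side. For pure
intuitionistic rules, the undecidability in item 2 goes back to Bonner, McCarty
and Vadaparty \cite{BMV}.

\begin{tho}\label{limits}
Let $\M$ be any domain.
\begin{enumerate}
\item If the possibly vacuous implications $x\approx y\Rightarrow z\approx w$
are admitted as basic constraints of the serial fragment, then satisfiability
is PSPACE-hard and provability is 2EXPTIME-hard.
\item If local clauses may be atoms with two free variables, then provability
is undecidable.
\end{enumerate}
\end{tho}
\begin{proof}
For $a\ne b$, the fibres of the relation in item 1 at $(a,a)$ and at $(a,b)$
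are the identity and $M^2$. So Theorem \ref{hard} applies to the expansion of
$\M$ by this relation. Item 2 is proved in the Appendix.
\end{proof}

\section{Conclusions and Future Work}\label{Concl}

For guarded programs whose local clauses have no free variables, we have
answered the question of \cite{LNR} on tractable fragments in two settings:
serial guards over all finitely bounded domains, and closed guards over all
finite domains with constants. In each setting one property of the domain fixes
both the cost of the solver and the cost of proof search. For the solver with
serial guards, the dichotomy extends to all $\omega$-categorical domains and to
the numeric domains of Theorem \ref{numbers}, and the Herbrand universe is
tractable.

Restricted quantifiers were proposed for constraint solving by Benedetti,
Lallouet and Vautard \cite{BLV}. The closest classification that we know is
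that of Bodirsky and Chen \cite{BCrel}. There each variable of a quantified
constraint over a finite domain may be restricted to an arbitrary set of
values. Those ranges do not depend on other variables, and there is no
recursion. Unguarded quantified constraints over finite domains with a Mal'tsev
polymorphism are tractable \cite{BBCJK}. Example \ref{five} shows that this
does not extend to serial guards, unless $\mathrm{P}=\mathrm{PSPACE}$. Bova,
Chen and Valeriote \cite{BCV} proved that entailment between primitive
constraints is coNP-hard when congruence modularity fails. Together with
\cite{Bar}, their work makes few subpowers the dividing line for that problem.
Theorem \ref{closed} finds the exact complexity on both sides of this line for
nested guards and recursive programs. The model theory of $h$-formulas in
\cite{Pal,DFV} supplies the notion of rectangularity and the order used in
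Theorem \ref{hard}. To our knowledge, the complexity of evaluating these
formulas had not been classified.

Three cases remain open. The first is that of closed guards over infinite
domains, or over finite domains without constants. The second is that of
rectangular domains outside the classes treated here: Theorem \ref{elim} still
applies to them, but we have no general method for finding the unary relations.
The third is that of local clauses with exactly one free variable, which lies
between our dichotomies and Theorem \ref{limits}.

\appendix
\section*{Appendix}

\subsection*{Proofs of results from Section \ref{Syntax}}

\begin{proof}[Proof of Lemma \ref{answers}]
From left to right we use induction on the derivation. For the existential
rule, we have $\Gamma\vdash_\M\exists y\,C_0$ and $\Gamma,C_0\vdash_\M C$ for an
answer $C$ of $G[y/x]$. As $y$ is not free in $\Gamma$, we get
$\Gamma\vdash_\M\exists y\,C$. For the universal rule, $\Gamma\vdash_\M C$
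gives $\Gamma\vdash_\M\forall y\,C$ for the same reason. For a constraint
implication, $\Gamma,C_0\vdash_\M C$ gives $\Gamma\vdash_\M C_0\Rightarrow C$.
The other rules match the definition of answers directly.

From right to left we use induction on the generation of the answer, for all
$\Gamma$ at once. Let $\Gamma\vdash_\M\exists y\,C$, with $y$ renamed to be
new. The induction hypothesis for $\Gamma\cup\{C\}$ gives
$\Delta;\Gamma,C\vdash_{\mathcal{UC}}G[y/x]$, and the existential rule applies
with $C$ as its constraint. If $\Gamma\vdash_\M\forall y\,C$ with $y$ new, then
$\Gamma\vdash_\M C$, and the universal rule applies. If
$\Gamma\vdash_\M C_0\Rightarrow C$, we use the hypothesis for
$\Gamma\cup\{C_0\}$. The remaining cases are direct.
\end{proof}

\begin{proof}[Proof of Lemma \ref{table}]
A formula is evaluated on an orbit recursively. For a quantifier, one tries all
extensions of the atomic type by one variable. Homogeneity makes this correct,
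and it takes polynomial space.

Consider an instance of provability of size $N$. Local clauses have no free
variables, so each program that arises is $\Delta$ together with a subset of
the at most $N$ local clauses of the input. Keep a table with one entry for
each such program $\Delta'$ and each goal $G'$ that occurs in the input or is
$\top$. The entry is to hold the relations, on the free variables of $G'$, that
are defined by members of $\Ans(\Delta',G')$. A relation is stored as a set of
orbits.

Each rule for answers obtains a relation from at most two stored relations by a
formula of size $O(N)$. For an atom, the stored relation is that of the clause
body, and the formula renames its variables, equates the arguments and
projects. One such step takes time $2^{\poly(N)}$. The table is the least one
closed under these steps. It is therefore computed in time polynomial in
$2^{\poly(N)}$ and in the number of definable relations of arity at most $N$.
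That number is at most doubly exponential, and it is exponential under the
extra hypothesis. By Lemma \ref{answers}, it remains to test whether $R$
entails some relation in the entry for $(\Delta,G)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{datalog}]
It is EXPTIME-hard to decide whether a function-free Horn program, with the
constants $0$ and $1$ only, derives a propositional atom $\mathit{go}$
\cite{DEGV}. We may assume that $\mathit{go}$ occurs in no body. Replace $0,1$
by variables $z_0,z_1$, and pass these as extra arguments to all predicates.
Every answer $\varphi$ of $\mathit{go}(z_0,z_1)$ is equivalent to an
existentially quantified conjunction of equations between variables. Since
$|M|\ge2$, it is valid in $\M$ iff the equations do not connect $z_0$ with
$z_1$. This holds iff $\varphi(0,1)$ is true in the set $\{0,1\}$. So a valid
answer exists iff the original program derives $\mathit{go}$.
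\end{proof}

\subsection*{Proofs of results from Section \ref{Serial}}

\begin{proof}[Proof of Lemma \ref{centre}]
Let $(e,e')$ be central. Some $z$ has $z\sqcap e=e$ and $z\sqcap e'=0$, so
$e\sqcap e'=0$. Hence the isomorphism identifies $L$ with a product
$L_1\times L_2$ of bounded ordered sets in which $e=(1,0)$ and $e'=(0,1)$. In
particular $e'$ is a complement of $e$. The pairs $(e',e)$, $(0,1)$ and $(1,0)$
are central too.

In a product, meets and joins exist iff they exist in both components, and they
are computed there. So a pair is central in a product iff its two component
pairs are central. Let $(f,f')$ be another central pair of $L$, with
$f=(f_1,f_2)$ and $f'=(f'_1,f'_2)$. Then $e\sqcap f=(f_1,0)$ forms a central
pair with $(f'_1,1)$, and $e\sqcup f=(1,f_2)$ forms one with $(0,f'_2)$. Thus
the centre is a complemented lattice under the operations of $L$. Meeting with
$e$ is the projection $(z_1,z_2)\mapsto(z_1,0)$, which preserves joins. So the
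lattice is distributive.
\end{proof}

\subsection*{Proofs of results from Section \ref{Limits}}

\begin{proof}[Proof of Theorem \ref{limits}, item 2]
Given a two-counter machine, take predicates $\mathit{run}_q(z,c,d)$, where $q$
is a state, $z$ represents zero, and $c,d$ represent the counters. An
increment, a decrement and a successful zero test of the first counter, each
leading from $q$ to $q'$, give the clauses
\begin{align*}
\mathit{run}_q(z,c,d)&\Leftarrow
\exists c'\,(s(c,c')\wedge\mathit{run}_{q'}(z,c',d)),\\
\mathit{run}_q(z,c,d)&\Leftarrow
\exists c'\,(s(c',c)\wedge\mathit{run}_{q'}(z,c',d)),\\
\mathit{run}_q(z,c,d)&\Leftarrow c\approx z\wedge\mathit{run}_{q'}(z,c,d).
\end{align*}
The second counter is treated alike, and the halting state gives a fact. There
are no clauses for $s$. With $q_0$ the initial state, add
\[
\mathit{grow}(z,x)\Leftarrow\mathit{run}_{q_0}(z,z,z),\qquad
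\mathit{grow}(z,x)\Leftarrow\forall y\,(s(x,y)\Rightarrow\mathit{grow}(z,y)).
\]
Up to equivalence, the answers of $\forall y_0\,\mathit{grow}(y_0,y_0)$ are the
sentences $\forall y_0\dots y_n\,\varphi$, where $n\ge0$ and $\varphi$ is an
answer of $\mathit{run}_{q_0}(y_0,y_0,y_0)$ under the local atoms
$s(y_j,y_{j+1})$ for $j<n$. Such a $\varphi$ amounts to an existentially
quantified conjunction of equations between variables. Since $|M|\ge2$, the
sentence is true iff the equations connect no two distinct $y_j$. This holds
iff $\varphi$ is true in $\{0,\dots,n\}$ with $y_j=j$. For a given $n$, such an
answer exists iff the machine halts with its counters bounded by $n$. By Lemma
\ref{answers}, the goal is provable iff the machine halts.
\end{proof}

\end{document}
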